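# Existence and Duality Theory for Partially Coercive Nondifferentiable Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of a differentiable function and the support function of a compact convex set $S$ is minimized under cone constraints. In one group of variables, the smooth term is quadratic, possibly indefinite, and the constraints are linear. Coercivity is imposed only on the other variables. For such programs, an existence theorem is proved under dual feasibility and a condition on the support function along certain half-lines. If the support function is a sum of $p$-norms of linear maps and no optimal solution exists, the objective decreases strictly along a feasible half-line. Furthermore, a dual min-max problem is shown to be solvable for all such programs of finite value if and only if the parallel chords of $S$ vary continuously. No restriction on $S$ is needed if the smooth term is convex, or if it is quadratic and all constraints are linear. The existence and strong duality theorems of Parida and Sen are recovered when the first group of variables is empty.

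**Key Words.** Support functions, noncoercive programs, stationary point problems, Frank–Wolfe theorems, duality theorems.

## 1. Introduction

Fix closed convex cones $P\subset\mathbb R^n$, $Q\subset\mathbb R^m$ and a nonempty compact convex set $S\subset\mathbb R^n$. For a cone $Z$, write $Z^*=\{p: p^Tt\ge0 \text{ for all } t\in Z\}$. This paper concerns the program

$$
\text{(P):}\quad \text{minimize } F(x)=f(x)+h(x)\quad\text{on } X=\{x\in P: g(x)\in Q^*\},
$$

where $h(x)=\max_{y\in S}y^Tx$. The maps $f$ and $g$ are differentiable, and $g$ is $Q^*$-concave on $P$, meaning that $u^Tg$ is concave there for each $u\in Q$. The closed convex set $X$ is assumed nonempty, and $\mu$ denotes the infimum of (P). Recall that

$$
\partial h(x)=\{y\in S: y^Tx=h(x)\},\qquad h'(x;d)=\max_{y\in\partial h(x)}y^Td,
$$

and put $\partial F=\nabla f+\partial h$. The cases in which $h$ is a Euclidean norm or a $p$-norm of a linear map go back to Mond (Ref. 1) and Mond and Schechter (Ref. 2).

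Parida and Sen (Ref. 3) associated with (P) the problems

$$
\begin{aligned}
\text{(STP):}\quad&\text{find } x\in X,\ u\in Q \text{ with } u^Tg(x)=0 \text{ and}\\
&(F-u^Tg)'(x;d)\ge0 \text{ for all } d\in P-x;\\[4pt]
\text{(D):}\quad&\text{maximize } G(x,u,y)=f(x)-u^Tg(x)-x^T(\nabla f(x)-A(x)u),\\
&\text{subject to } \nabla f(x)-A(x)u+y\in P^*,\ u\in Q,\ y\in S.
\end{aligned}
$$

Here the columns of $A(x)$ are the gradients of the components of $g$. For pointed cones and under the Slater condition, they proved that (STP) is solvable if some $\tilde x\in X$ satisfies

$$
F'(x;\tilde x-x)\le0\quad\text{for all } x\in X \text{ of large norm}. \tag{1}
$$

For convex $f$, they proved that (P) and (D) are solvable with equal values if a Slater point $\bar x$ satisfies

$$
\partial F(\bar x)\cap\operatorname{int}P^*\ne\emptyset. \tag{2}
$$

Both hypotheses express coercivity in all the variables, and feasibility of (D) cannot take their place. Indeed, the program

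$$
\text{minimize } (x_1^2+x_2^2)^{1/2}-x_1,\quad\text{subject to } x\ge0,\ x_2\ge1, \tag{3}
$$

has a Slater point and a feasible dual, but its infimum $0$ is not attained. With $x_2=1$, the term $-x_1$ can be written as $-x_1x_2$. This disproves Corollary 1 of Ref. 4, according to which a quadratic form plus a Euclidean norm attains any finite infimum on a polyhedron.

Much is known when $h=0$. A quadratic function attains its infimum on a polyhedron if it is bounded below there (Frank and Wolfe, Ref. 5), or merely on each half-line (Eaves, Ref. 6). The first result extends to the sum of a compact set and a polyhedral cone (Refs. 7–8), and Lee, Li, and Pham (Ref. 9) have recently allowed one convex polynomial constraint. For general objectives, the usual sufficient conditions (Refs. 10–11) require that unbounded sequences can be moved back along their limiting directions without leaving their level sets. None of these theorems describes what happens in a program such as (3).

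We take the smooth data to be linear-quadratic in some of the variables (Condition 2.2) and require coercivity only in the others (Condition 3.1). Section 3 gives an existence theorem for this class which contains the results based on (1) and (2), as well as those of Refs. 5–6. Section 4 asks whether a finite $\mu$, attained or not, is already the infimum on one translated cone on which $f$ is affine, and hence the maximum of one dual problem. The answer is affirmative for the whole class exactly when $S$ has a continuity property introduced by Balashov (Ref. 12). For a sum of $N$ terms of $p$-norm type, a cone with $N$ generators suffices. The case $N=1$ repairs the statement of Ref. 4.

## 2. Optimality Conditions

**Condition 2.1. Slater Condition.** Some $x\in P$ satisfies $g(x)\in\operatorname{int}Q^*$.

The following result is Theorem 2.2 of Ref. 3.

**Theorem 2.1.** Under Condition 2.1, every optimal solution $x^0$ of (P) admits a $u^0$ such that $(x^0,u^0)$ solves (STP).

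We also use the minimax theorem (Ref. 13, Corollary 37.3.2): for a continuous convex-concave function on a product of nonempty closed convex sets, one of them compact, infimum and supremum can be interchanged.

**Condition 2.2. Partially Linear-Quadratic Data.** In suitable orthogonal coordinates $x=(z,v)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$,

$$
f(z,v)=\varphi(z)+a(z)^Tv+\tfrac12v^THv,\qquad X=\{(z,v): z\in C,\ Bv\ge b(z)\}, \tag{4}
$$

where $H=H^T$ and $B$ are constant matrices, $C$ is closed, and $\varphi,a,b$ are continuous.

The set $X$ has this form if $P=P_1\times P_2$ and $Q=Q_1\times Q_2$, with $P_2,Q_2$ polyhedral, and $g(z,v)=(g_1(z),\,g_2(z)+B_2v)$. Either $n_1$ or $n_2$ may be zero. In particular, every program (P) satisfies Condition 2.2 with $n_2=0$.

Assume Condition 2.2 for the rest of this section. Identify $t\in\mathbb R^{n_2}$ with $(0,t)$, and put

$$
K=\{t\in\mathbb R^{n_2}: Bt\ge0\},\qquad \ell(x,t)=t^T\nabla f(x)+h(t),\qquad \kappa=\max_{y\in S}|y|.
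$$

Then $X+K\subset X$, and $h$ is Lipschitz with constant $\kappa$. For $t\in K$, the function $t^T\nabla f(x)=t^T(a(z)+Hv)$ is continuous in $x$.

Call a finitely generated cone $Z\subset K$ *flat* if $s^THt=0$ for all $s,t\in Z$. In that case $f(x+t)=f(x)+t^T\nabla f(x)$ for all $t$ in the span of $Z$. To each $x\in X$ and each flat cone $Z$ we attach the dual problem

$$
(\mathrm D_{x,Z}):\quad\text{maximize } f(x)+y^Tx,\quad\text{subject to } \nabla f(x)+y\in Z^*,\ y\in S.
$$

Its value is denoted by $\psi(x,Z)$, and is $-\infty$ if there is no feasible $y$.

**Lemma 2.1.** One has $\psi(x,Z)=\inf_{t\in Z}F(x+t)$. Moreover, $(\mathrm D_{x,Z})$ is feasible if and only if $\ell(x,t)\ge0$ for all $t\in Z$.

**Proof.** For $t\in Z$,

$$
F(x+t)=\max_{y\in S}\,[f(x)+y^Tx+t^T(\nabla f(x)+y)],
$$

so the minimax theorem gives the first assertion. If $y$ is feasible, then $\ell(x,t)\ge t^T(\nabla f(x)+y)\ge0$ on $Z$. Conversely, if $\ell(x,\cdot)\ge0$ on $Z$, then $F(x+t)\ge f(x)-\kappa|x|$ on $Z$, and $\psi(x,Z)$ is finite. □

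**Condition 2.3. Dual Feasibility.** One has $t^THt\ge0$ on $K$, and $(\mathrm D_{x,Z})$ is feasible for every $x\in X$ and every flat cone $Z$.

By Lemma 2.1, the second requirement is equivalent to

$$
\ell(x,t)\ge0\quad\text{whenever } x\in X,\ t\in K,\ t^THt=0. \tag{5}
$$

If Condition 2.3 fails, then $F\to-\infty$ along a half-line in $X$. The condition is therefore necessary for $\mu$ to be finite.

## 3. Existence Results

**Condition 3.1. Partial Coercivity.** Problem (P) has a minimizing sequence $(z_k,v_k)$ with $(z_k)$ bounded.

This is automatic if $n_1=0$ or $C$ is bounded. It also follows from weakened forms of (1) and (2).

**Lemma 3.1.** Condition 3.1 holds in each of the following cases.

(a) There are $\tilde x\in X$ and $r>0$ such that $F'(x;\tilde x-x)\le0$ for all $x=(z,v)\in X$ with $|z|\ge r$.

(b) The function $f$ is convex on $X$, and there are $\bar x\in X$, $\xi\in\partial F(\bar x)$, $\delta>0$ such that $\xi^Tx\ge\delta|z|$ for all $x=(z,v)\in P$.

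**Proof.** In case (a), we may assume $r>|\tilde z|$. From any $x\in X$ with $|z|>r$, move toward $\tilde x$ until $|z|=r$ for the first time. On this segment $F$ is continuous with nonpositive right derivative, so it does not increase. In case (b), $F(x)\ge F(\bar x)-\xi^T\bar x+\delta|z|$ on $X$. □

The next lemma is the main tool. Its starting point, the expansion of a sequence in successive scales, is a known device; see, for example, Ref. 14.

**Lemma 3.2.** Let Conditions 2.2, 2.3, and 3.1 hold. Then $\mu$ is finite, and (P) has a minimizing sequence

$$
x_k=w_k+\sum_{i=1}^q\lambda_{k,i}t_i,\qquad w_k\to w, \tag{6}
$$

$$
\lambda_{k,q}\to\infty,\qquad \lambda_{k,i}/\lambda_{k,i+1}\to\infty\quad(i<q), \tag{7}
$$

in which $q\ge0$, the points $w_k,w$ lie in $X$, and $t_1,\dots,t_q$ generate a flat cone.

**Proof.** Take a minimizing sequence with $(z_k)$ convergent. We pass to subsequences freely. If $(v_k)$ is unbounded, let $|v_k|\to\infty$ and $v_k/|v_k|\to t_1$, and put $\lambda_{k,1}=t_1^Tv_k$. The remainder $v_k-\lambda_{k,1}t_1$ is orthogonal to $t_1$ and is $o(\lambda_{k,1})$. Repeating the construction on the remainder, at most $n_2$ times in all, gives (6) and (7).

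Write $s_j=t_1+\dots+t_j$ and $s_0=0$. For fixed $\rho\ge0$, each of the substitutions

$$
t_{j+1}\mapsto t_{j+1}+\rho s_j,\qquad w_k\mapsto w_k+\rho s_q
$$

preserves (6) and (7), once the coefficients are changed so as to keep $x_k$ fixed.

Suppose that $t_1,\dots,t_j\in K$, with $j<q$. A row of $B$ that vanishes on $s_j$ vanishes on each of $t_1,\dots,t_j$. Dividing the corresponding inequality in $Bv_k\ge b(z_k)$ by $\lambda_{k,j+1}$ shows that this row is nonnegative on $t_{j+1}$. All other rows are positive on $s_j$. Hence the first substitution, with $\rho$ large, puts $t_{j+1}$ in $K$. By induction, all the $t_i$ can be taken in $K$.

Similarly, the inequalities whose rows vanish on $s_q$ hold at $w_k$, because they hold at $x_k$. The others hold for all $k$ after the second substitution with $\rho$ large, since $w_k$ and $b(z_k)$ are bounded. Thus $w_k\in X$, and so $w\in X$.

Now suppose that $t_1,\dots,t_j$ generate a flat cone, with $0\le j<q$. Put

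$$
e_k=\sum_{i\le j}(\lambda_{k,i}-\lambda_{k,j+1})t_i,\qquad r_k=x_k-e_k.
$$

For large $k$, the vector $e_k$ lies in that cone, and $r_k/\lambda_{k,j+1}\to s_{j+1}$. We have $f(x_k)=f(r_k)+e_k^T\nabla f(x_k)$ and $h(x_k)\ge h(e_k)-\kappa|r_k|$. Hence, by (5),

$$
F(x_k)\ge f(r_k)+\ell(x_k,e_k)-\kappa|r_k|\ge f(r_k)-\kappa|r_k|.
$$

The left side is bounded above, and the $z$-component of $r_k$ is bounded. Division by $\lambda_{k,j+1}^2$ gives, in the limit,

$$
0\ge s_{j+1}^THs_{j+1}=t_{j+1}^THt_{j+1}+2\sum_{i\le j}t_i^THt_{j+1}.
$$

Each term on the right is nonnegative, as one sees by applying Condition 2.3 to $t_{j+1}$ and to $t_i+\varepsilon t_{j+1}$ with $\varepsilon\downarrow0$. All the terms therefore vanish. By induction, $t_1,\dots,t_q$ generate a flat cone $Z$.

Finally, $F(x_k)\ge\psi(w_k,Z)\ge f(w_k)-\kappa|w_k|$ for large $k$, so $\mu$ is finite. □

For $t,d\in\mathbb R^n$, the function $\lambda\mapsto h(d+\lambda t)-\lambda h(t)$ is convex and nonincreasing, with limit $h'(t;d)$ as $\lambda\to\infty$. It is therefore either eventually constant or strictly decreasing. Let $E(t)$ be the set of all $d$ for which it is eventually constant, that is, for which $h(d+\lambda t)$ is affine for large $\lambda$. This set is invariant under multiplication by positive scalars. For $t\in K$ with $t^THt=0$, we have

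$$
F(x+\lambda t)=f(x)+\lambda\ell(x,t)+[h(x+\lambda t)-\lambda h(t)]. \tag{8}
$$

**Condition 3.2.** Whenever $x\in X$, $t\in K$, $t^THt=0$, and $\ell(x,t)=0$, the set $E(t)$ contains $x$ and every $d\in K$ with $d^THd=d^THt=0$.

The stronger requirement $E(t)=\mathbb R^n$ says that the cone of feasible directions of the epigraph of $h$ at $(t,h(t))$ is closed. Waksman and Epelman (Ref. 15) used closedness of such cones to obtain closed linear images.

**Theorem 3.1.** Let Conditions 2.2, 2.3, 3.1, and 3.2 hold. Then (P) has an optimal solution. If Condition 2.1 also holds, then (STP) has a solution.

**Proof.** Take the sequence of Lemma 3.2. We show by induction that one can arrange $\ell(w,t_i)=0$ for all $i$.

Suppose that this holds for $i\le j$, where $0\le j\le q$. Subadditivity and (5) give $\ell(w,s_j)=0$, so $h(s_j)=\sum_{i\le j}h(t_i)$. Consequently, each $y\in\partial h(s_j)$ satisfies $y^Tt_i=h(t_i)$ for $i\le j$. For these $i$,

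$$
t_i^T(\nabla f(w_k)+y)=\ell(w_k,t_i)\ge0.
$$

Since $F(x_k)\ge f(x_k)+y^Tx_k$, we obtain, for large $k$ and all $y\in\partial h(s_j)$,

$$
F(x_k)\ge f(w_k)+y^Tw_k+\sum_{i>j}\lambda_{k,i}\,t_i^T(\nabla f(w_k)+y). \tag{9}
$$

If $j<q$, divide (9) by $\lambda_{k,j+1}$, let $k\to\infty$, and maximize over $y$. The result is

$$
t_{j+1}^T\nabla f(w)+h'(s_j;t_{j+1})\le0.
$$

Condition 3.2, applied to $(w,s_j)$, gives $t_{j+1}\in E(s_j)$. The left side therefore equals $\ell(w,t_{j+1}+\rho s_j)$ for large $\rho$, and it is zero by (5). Replacing $t_{j+1}$ by $t_{j+1}+\rho s_j$ preserves the conclusions of Lemma 3.2 and completes the induction step.

For $j=q$, inequality (9) yields $\mu\ge f(w)+h'(s_q;w)$. By Condition 3.2, $w\in E(s_q)$. Hence (8) gives

$$
F(w+\lambda s_q)=f(w)+h'(s_q;w)\le\mu
$$

for large $\lambda$, and $w+\lambda s_q$ is optimal. The last assertion follows from Theorem 2.1. □

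The theorem takes a simple form for the functions

$$
h(x)=h_0(x)+\sum_{i=1}^N\|L_ix\|_{p_i},\qquad 1<p_i<\infty, \tag{10}
$$

where $h_0$ is the support function of a polytope and the $L_i$ are matrices. Terms with $p=1$ or $p=\infty$ can be included in $h_0$.

**Theorem 3.2.** Let Conditions 2.2 and 3.1 hold. Suppose that $h$ has the form (10) or, more generally, that $E(t)$ is closed for every $t\in K$. If (P) has no optimal solution, then $F$ is strictly decreasing on a half-line $\{x+\lambda t:\lambda\ge0\}$ with $x\in X$ and $t\in K$.

**Proof.** A sum of convex functions of $\lambda$ is eventually affine if and only if each summand is. The function $h_0(d+\lambda t)$ always is. If $L_it\ne0$, the case of equality in the triangle inequality shows that $\|L_id+\lambda L_it\|_{p_i}$ is eventually affine exactly when $L_id$ is a multiple of $L_it$. Thus, under (10), $E(t)$ is a subspace and is closed.

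Assume that there is no half-line as stated. Then $t^THt\ge0$ on $K$, since otherwise $F(x+\lambda t)$ would decrease strictly for large $\lambda$. By (8), inequality (5) holds, so Condition 2.3 is satisfied.

Let $x,t,d$ be as in Condition 3.2. For every $\alpha\ge0$, we have $x+\alpha d\in X$ and $\ell(x+\alpha d,t)=0$. By (8), $x+\alpha d\in E(t)$. In particular, $x\in E(t)$. Also $d+x/\alpha\in E(t)$ for $\alpha>0$, and closedness gives $d\in E(t)$. Theorem 3.1 now provides an optimal solution. □

**Remark 3.1.** If $n_2=0$, Conditions 2.3 and 3.2 are automatic. Lemma 3.1 and Theorem 3.1 then give Theorems 3.1 and 3.2 of Ref. 3, and show that (1) yields an optimal solution without convexity of $f$. If $n_1=0$ and $h=0$, we recover Refs. 5–6.

Sequences need not admit the backward step used in Refs. 10–11. Let $X=[-1,1]\times\mathbb R_+$ and

$$
F(z,v)=\varphi(z)+(z^4-1)v+(z^2+v^2)^{1/2}.
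$$

Here $\ell(x,t)=z^4t$, and Theorem 3.1 applies for every differentiable $\varphi$. Yet $F$ is bounded on the points $(k^{-2},k)$ and has $\partial F/\partial v<0$ there for large $k$, so every decrease of $v$ increases $F$.

**Remark 3.2.** Neither part of Condition 3.2 can be omitted. For the requirement $x\in E(t)$, take (3) with $x_2=1$. For the requirement on $d$, take $f=0$, $X=\{v\in\mathbb R^3:v_3=1\}$, and

$$
h(v)=\max\{(v_1^2+v_2^2)^{1/2}-v_2,\ (v_1^2+v_3^2)^{1/2}-v_1\}.
$$

Then $F>0$ on $X$ and $F(k,k^3,1)\to0$. On half-lines of direction $(0,1,0)$ the function $F$ is eventually constant, and on all other half-lines in $X$ it tends to infinity. Hence the conclusion of Theorem 3.2 also fails for general $S$.

Nor can Condition 3.1 be omitted. On $X=\{v_1\ge z^2,\ v_2=1\}$, the positive function $F=(v_1^2+v_2^2)^{1/2}-z^2$ has infimum $0$, although it tends to infinity on every half-line. Thus Theorem 3.2 does not extend to all the constraints allowed in Ref. 9.

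## 4. Duality Theory

By Lemma 2.1, $\psi(x,Z)\ge\mu$ and $\psi(x,\{0\})=F(x)$. The infimum of $\psi$ is therefore $\mu$, and it may be attained even when (P) has no optimal solution. The decisive property of $S$ is the following.

**Definition 4.1.** The set $S$ has *continuous chords* if, whenever $y_k\in S$, $y_k\to y$, $y+d\in S$, and $0<\theta<1$, one has $y_k+\theta d\in S$ for all large $k$.

Equivalently, the endpoints of the chords parallel to any given direction vary continuously. Balashov (Ref. 12) calls such sets P-sets. The next lemma collects known examples, with a proof for completeness. We call $S$ *strictly convex* if the open segment between any two distinct points of $S$ lies in its relative interior.

**Lemma 4.1.** Polytopes, strictly convex compact sets, and finite sums of such sets have continuous chords. In particular, $S$ has continuous chords if $h$ has the form (10).

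**Proof.** Consider an inequality $c^Ty\le\beta$ defining a polytope. If $c^Td\le0$, it holds at $y_k+\theta d$. Otherwise it is strict at $y+\theta d$, and so holds at $y_k+\theta d$ for large $k$.

If $S$ is strictly convex and $d\ne0$, the points $y_k+\theta d$ lie in the affine hull of $S$ and converge to a relative interior point.

For a sum, suppose that the property fails along a subsequence. Decompose $y_k$ into summands, and pass to a further subsequence on which the summands converge. Decomposing $y+d$ as well and applying the property to each summand gives a contradiction.

Finally, $\|Lx\|_p$ is the support function of the image under $L^T$ of the dual unit ball. For $1<p<\infty$, this ball and its linear images are strictly convex. □

**Theorem 4.1.** Let Conditions 2.2, 2.3, and 3.1 hold, together with one of the following:

(a) $S$ has continuous chords;

(b) $f$ is convex on $X$;

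(c) $f$ is quadratic and $X$ is polyhedral.

Then $\mu$ is finite and

$$
\mu=\min_{x\in X,\ Z\text{ flat}}\ \max\{f(x)+y^Tx:\ y\in S,\ \nabla f(x)+y\in Z^*\}, \tag{11}
$$

with both extrema attained.

**Proof.** Take the sequence of Lemma 3.2, and let $Z$ be the cone generated by the $t_i$. Let $y^0$ be optimal for $(\mathrm D_{w,Z})$, whose feasible set is nonempty and compact. Suppose that $\hat y_k$ is feasible for $(\mathrm D_{w_k,Z})$ for large $k$, and that $\hat y_k\to\hat y$. Then $F(x_k)\ge\psi(w_k,Z)\ge f(w_k)+\hat y_k^Tw_k$, so

$$
\mu\ge f(w)+\hat y^Tw.
$$

It suffices to obtain such limits $\hat y$ arbitrarily close to $y^0$, since then $\mu\ge\psi(w,Z)\ge\mu$.

In case (a), choose $y_k$ feasible for $(\mathrm D_{w_k,Z})$. Along a subsequence, $y_k\to\bar y$. Put $d=y^0-\bar y$ and $\hat y_k=y_k+\theta d$, with $0<\theta<1$. Then $\hat y_k\in S$ for large $k$. If $t_i^Td\ge0$, then $t_i^T(\nabla f(w_k)+\hat y_k)\ge0$. If $t_i^Td<0$, this quantity converges to

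$$
t_i^T(\nabla f(w)+y^0)-(1-\theta)t_i^Td>0.
$$

Thus $\hat y_k$ is feasible for large $k$. Its limit $\bar y+\theta d$ tends to $y^0$ as $\theta\uparrow1$.

In case (b), for $x,x'\in X$, $t\in Z$, and $\lambda\ge0$,

$$
f(x')+\lambda t^T\nabla f(x')=f(x'+\lambda t)\ge f(x)+\nabla f(x)^T(x'+\lambda t-x).
$$

Letting $\lambda\to\infty$ and interchanging $x$ and $x'$, we see that $t^T\nabla f$ is constant on $X$. We may therefore take $\hat y_k=y^0$.

In case (c), we use the local structure of polyhedra, as in Ref. 16. Near $w$, the set $X$ coincides with a cone with vertex $w$. Hence, for large $k$,

$$
w_k=(1-\varepsilon_k)w+\varepsilon_kx_k',\qquad x_k'\in X,\quad 0\le\varepsilon_k\to0.
$$

Let $y_k'$ be feasible for $(\mathrm D_{x_k',Z})$. Since $\nabla f$ is affine, $\hat y_k=(1-\varepsilon_k)y^0+\varepsilon_ky_k'$ is feasible for $(\mathrm D_{w_k,Z})$, and it converges to $y^0$. □

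Hypothesis (a) is the weakest possible assumption on $S$ alone.

**Theorem 4.2.** Suppose that $S$ does not have continuous chords. Then, in suitable orthogonal coordinates, there is a program (P) with this $S$, with $X=[1,2]\times\mathbb R^{n-1}$, and with $f$ of class $C^\infty$ and affine in $v$, such that Conditions 2.1–2.3 and 3.1 hold but the minimum in (11) is not attained.

**Proof.** There are $y_k\to y$ in $S$, a vector $d$ with $y+d\in S$, and $\theta\in(0,1)$ such that $y_k+\theta d\notin S$ for all $k$. Choose coordinates so that $d=(\delta,0)$, with $\delta>0$. Write $y_k=(\eta_k,\zeta_k)$ and $y=(\eta_0,\zeta_0)$ in $\mathbb R\times\mathbb R^{n-1}$. On the projection of $S$, define the bounded concave function

$$
\sigma(\zeta)=\max\{\eta:(\eta,\zeta)\in S\}.
$$

Then $\sigma(\zeta_0)\ge\eta_0+\delta$, while convexity of $S$ gives $\sigma(\zeta_k)<\eta_k+\theta\delta$. After passing to a subsequence, there is $\gamma<\sigma(\zeta_0)$ such that

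$$
|\zeta_k-\zeta_0|\le2^{-k},\qquad|\sigma(\zeta_k)-\gamma|\le2^{-k}\qquad(k\ge1).
$$

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. Put $\tau_k=1+1/k$. Define $c(z)=\zeta_0$ for $z\le1$, $c(z)=\zeta_1$ for $z\ge2$, and

$$
c(z)=\zeta_{k+1}+\chi\bigl(k(k+1)(z-\tau_{k+1})\bigr)(\zeta_k-\zeta_{k+1}),\qquad \tau_{k+1}\le z\le\tau_k.
$$

The map $c$ is continuous, and its $j$th derivative on the $k$th interval is $O(k^{2j}2^{-k})$ for each $j\ge1$. Hence $c$ is of class $C^\infty$. On the same interval, concavity gives

$$
\sigma(c(z))\ge\gamma-2^{-k}\ge\gamma-(z-1).
$$

Take $P=\mathbb R^n$, $Q=\mathbb R^2_+$, $g(z,v)=(z-1,\,2-z)$, and

$$
f(z,v)=z\,[2(z-1)-\gamma]-c(z)^Tv.
$$

Conditions 2.1, 2.2, and 3.1 hold, and $K=\mathbb R^{n-1}$ is flat. Lemma 2.1, applied at $(z,0)$, gives

$$
\omega(z):=\inf_vF(z,v)=z\,[2(z-1)-\gamma+\sigma(c(z))],\qquad1\le z\le2.
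$$

We have $\omega(1)>0$ and $\omega(z)\ge z(z-1)>0$ for $z>1$, whereas $\omega(\tau_k)\to0$. Thus $\mu=0$, so Condition 2.3 holds. But $\psi(x,Z)\ge\omega(z)>0$ for every $x=(z,v)\in X$ and every flat cone $Z$. □

For sums of norms, the size of the cone can be bounded independently of $n$.

**Theorem 4.3.** Let Conditions 2.2, 2.3, and 3.1 hold, and let $h$ have the form (10). Then the minimum in (11) is attained with a cone having at most $N$ generators, and this bound cannot be lowered in general. In particular, if $N=1$, either (P) has an optimal solution or $F$ decreases strictly to $\mu$ along a half-line in $X$.

**Proof.** By Lemma 4.1 and Theorem 4.1, $\mu$ is the infimum of $F$ on some $x^0+Z$ with $Z$ flat. We may therefore replace $X$ by $x^0+Z$. Conditions 2.2, 2.3, and 3.1 remain true, now with $K=Z$, and $\ell(x,t)$ is independent of $x\in X$ for $t\in Z$. For programs of this kind we use induction on $N$.

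If there is an optimal solution, the cone $\{0\}$ suffices. Otherwise, Theorem 3.1 provides $t\in Z$ with $\ell(\cdot,t)=0$ on $X$ and $E(t)\ne\mathbb R^n$. Hence $N\ge1$ and, say, $L_Nt\ne0$. The function $h_N(x)=\|L_Nx\|_{p_N}$ has a gradient $\hat y$ at $t$, and for every $x$,

$$
\hat y^Tx\le h_N(x),\qquad \hat y^Tt=h_N(t),\qquad \lim_{\lambda\to\infty}\,[h_N(x+\lambda t)-\hat y^T(x+\lambda t)]=0.
$$

Let $\hat F$ be obtained from $F$ by replacing $h_N(x)$ with $\hat y^Tx$. By (8), $\hat F$ is nonincreasing in the direction $t$ on $X$. For $x\in X$, it follows that

$$
F(x)\ge\hat F(x)\ge\lim_{\lambda\to\infty}\hat F(x+\lambda t)=\lim_{\lambda\to\infty}F(x+\lambda t)\ge\mu.
$$

Thus $\hat F$ has infimum $\mu$ on $X$. By induction, it has the same infimum on some $x^1+\hat Z$, where $x^1\in X$ and $\hat Z\subset Z$ has at most $N-1$ generators. The last display shows that $F$ has infimum $\mu$ on $x^1+\hat Z+\mathbb R_+t$, as required.

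For $N=1$, it remains to note that $F$ is convex on the half-line so obtained. If it does not attain its infimum there, it is strictly decreasing.

To see that the bound is sharp, take $X=\{(v_0,\dots,v_N):v_0=1\}$ and

$$
F(v)=\sum_{i=1}^N\bigl[(v_{i-1}^2+v_i^2)^{1/2}-v_i\bigr].
$$

Here $\mu=0$. Along any minimizing sequence each bracket tends to zero, which forces $v_i/v_{i-1}\to\infty$ successively for $i=1,\dots,N$. Such a sequence lies in no proper affine subspace of $X$, so at least $N$ generators are needed. □

For convex programs, we return to the original dual (D).

**Theorem 4.4.** Let $f$ be convex and $g$ be $Q^*$-concave on $\mathbb R^n$, and let Conditions 2.1, 2.2, and 3.1 hold. If (D) is feasible, then it has an optimal solution, and its maximum equals $\mu$. If Condition 3.2 also holds, as it does when $S$ is a polytope, then (P) has an optimal solution as well.

**Proof.** Let $x\in X$, and let $(\bar x,u,y)$ be feasible for (D). We have $F(x)\ge f(x)+y^Tx-u^Tg(x)$. Using the concavity of $u^Tg$ and the constraint of (D), we obtain

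$$
F(x)-G(\bar x,u,y)\ge\beta(x):=f(x)-f(\bar x)-\nabla f(\bar x)^T(x-\bar x)\ge0. \tag{12}
$$

Thus $\mu$ is finite and bounds (D) from above. By the minimax theorem and the compactness of $S$, there is $y^0\in S$ such that $F_0(x)=f(x)+x^Ty^0$ has infimum $\mu$ on $X$.

Since $F_0\le F$, every minimizing sequence for $F$ is one for $F_0$. The program with $S$ replaced by $\{y^0\}$ therefore satisfies all the hypotheses of Theorem 3.1. Let $x^0$ be an optimal solution of it. Theorem 2.1 gives $u^0\in Q$ such that $g(x^0)^Tu^0=0$ and

$$
p^T(x-x^0)\ge0\quad\text{for all } x\in P,\qquad\text{where } p=\nabla f(x^0)-A(x^0)u^0+y^0.
$$

As $P$ is a cone, $p\in P^*$ and $p^Tx^0=0$. Hence $(x^0,u^0,y^0)$ is feasible for (D), and $G(x^0,u^0,y^0)=F_0(x^0)=\mu$. The last assertion follows from Theorem 3.1. □

**Remark 4.1.** With $n_2=0$ and Lemma 3.1(b), Theorem 4.4 gives Theorem 4.3 of Ref. 3. If convexity and concavity are assumed only on $P$, the same proof applies once $x\in P$ is included among the constraints of (D).

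**Remark 4.2.** Suppose that $P,Q$ are polyhedral, $g$ is affine, and $f$ is convex and real analytic on $\mathbb R^n$. Then feasibility of (D) implies Conditions 2.2 and 3.1. Indeed, the zero set of $\beta$ in (12) is convex and, by analyticity, contains the line through any two of its points. It is therefore $\bar x+M$ for a subspace $M$. The convex function $\beta$ is constant in the directions of $M$, and on $M^\perp$ it has a unique minimizer and hence bounded level sets. With $z\in M^\perp$ and $v\in M$, we obtain (4) with $H=0$, and (12) bounds $z$ on minimizing sequences. For such data, under Condition 2.1 and with $S$ a polytope, feasibility of (D) alone makes both (P) and (D) solvable with equal values.

## References

1. MOND, B., *A Class of Nondifferentiable Mathematical Programming Problems*, Journal of Mathematical Analysis and Applications, Vol. 46, pp. 169–174, 1974.
2. MOND, B., and SCHECHTER, M., *A Programming Problem with an $L_p$ Norm in the Objective Function*, Journal of the Australian Mathematical Society, Series B, Vol. 19, pp. 333–342, 1976.
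3. PARIDA, J., and SEN, A., *Duality and Existence Theory for Nondifferentiable Programming*, Journal of Optimization Theory and Applications, Vol. 48, pp. 451–458, 1986.
4. PARIDA, J., and SEN, A., *On the Minimum of a Class of Nondifferentiable Functions*, paper received for publication February 23, 1985.
5. FRANK, M., and WOLFE, P., *An Algorithm for Quadratic Programming*, Naval Research Logistics Quarterly, Vol. 3, pp. 95–110, 1956.
6. EAVES, B. C., *On Quadratic Programming*, Management Science, Vol. 17, pp. 698–711, 1971.
7. KUMMER, B., *Globale Stabilität quadratischer Optimierungsprobleme*, Wissenschaftliche Zeitschrift der Humboldt-Universität zu Berlin, Vol. 26, pp. 565–569, 1977.
8. MARTÍNEZ-LEGAZ, J. E., NOLL, D., and SOSA, W., *Non-Polyhedral Extensions of the Frank-and-Wolfe Theorem*, arXiv:1805.03451, 2018.
9. LEE, J. H., LI, X., and PHAM, T. S., *An Extension of the Frank–Wolfe Theorem*, arXiv:2612.08692, 2026.
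10. AUSLENDER, A., and TEBOULLE, M., *Asymptotic Cones and Functions in Optimization and Variational Inequalities*, Springer, New York, 2003.
11. BERTSEKAS, D. P., and TSENG, P., *Set Intersection Theorems and Existence of Optimal Solutions*, Mathematical Programming, Vol. 110, pp. 287–314, 2007.
12. BALASHOV, M. V., *On the P-Property of Compact Convex Sets*, Mathematical Notes, Vol. 71, pp. 295–304, 2002.
13. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
14. DUDÍK, M., SCHAPIRE, R. E., and TELGARSKY, M., *Convex Analysis at Infinity: An Introduction to Astral Space*, arXiv:2205.03260, 2022.
15. WAKSMAN, Z., and EPELMAN, M., *On Point Classification in Convex Sets*, Mathematica Scandinavica, Vol. 38, pp. 83–96, 1976.
16. GALE, D., KLEE, V., and ROCKAFELLAR, R. T., *Convex Functions on Convex Polytopes*, Proceedings of the American Mathematical Society, Vol. 19, pp. 867–873, 1968.
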